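# Planning Both Stages at Once: A 2.525-Approximation for Rooted Stochastic Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In rooted Steiner tree predesign, a random set of clients must be connected to a root. Edges can be bought before the clients are known, or afterwards at $\lambda$ times the price. Immorlica, Karger, Minkoff and Mirrokni gave an $O(\log n)$-approximation for independent clients. The best published ratio we know of is 3.29, obtained by boosted sampling. We give a randomized algorithm with ratio $5/2+1/(2e^3)+\epsilon$ for every fixed $\epsilon>0$, which is below 2.525 for small $\epsilon$. It runs in polynomial time for independent clients and for explicitly listed distributions, and in time polynomial in the graph size and $\lambda$ for any distribution that can be sampled. We also show that boosted sampling at a fixed rate cannot beat 2.618, even with exact Steiner trees in both stages.

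## 1 Introduction

A network built ahead of demand is useful to the extent that later clients can reach it cheaply. A popular way to build one is to draw a few sample demands and connect them at low cost. This ignores part of the objective. Two trees may serve the sample equally well, although one passes through junctions that many future clients could use and the other does not.

In this paper the sample decides only which vertices must be connected in advance. We choose how to connect them by a local search that maintains the early network together with a late purchase for each possible demand. A late purchase may attach to a junction of the early network. It then pays a deposit towards the repair that will be needed if the search removes that junction.

**1.1 Our Results.** Let
$$\alpha=\frac52+\frac1{2e^3}=2.52489\ldots$$

THEOREM 1.1. *Fix $\epsilon>0$. There is a randomized algorithm for rooted Steiner tree predesign, with one inflation factor $\lambda\ge1$ for all edges, that outputs a set of edges to buy in advance and a polynomial-time rule for the second stage. For any given $\beta>0$, with probability at least $1-\beta$ this strategy has expected cost at most $(\alpha+\epsilon)\mathsf{OPT}$. The running time is polynomial in $\log(1/\beta)$ and in*

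*(a) the input size, if the distribution is listed explicitly;*

*(b) the size of the graph and $\lambda$, if the distribution is arbitrary and given by a sampling oracle;*

*(c) the input size, if clients are active independently with given probabilities.*

The degree of the polynomial grows very quickly as $\epsilon$ decreases.

Section 3 shows why sampling alone does not reach this ratio. Section 4 presents the local search, which competes with any solution made of small pieces. Section 5 bounds the cost of a benchmark built from the optimum, and Section 6 breaks that benchmark into small pieces. Section 7 proves the theorem.

**1.2 Related work.** Immorlica et al. [11] obtained a 3-approximation for ultrametrics and an $O(\log n)$-approximation for general metrics (their Theorem 6.2). Their arguments use a root and independent clients, as in part (c) above.

The boosted sampling algorithm of Gupta, Pál, Ravi and Sinha [10] handles any distribution. Its ratio is two more than that of the Steiner tree algorithm it calls. This was 3.55 originally, and is 3.39 with the algorithm of Byrka et al. [2] and 3.29 with that of Li et al. [13]. When only one client is ever active, the problem is single-sink rent-or-buy and better bounds are known [4]. The unrooted problem, which we do not treat, is studied in [5, 9].

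We borrow several ideas. From [10] we take the initial sample and the symmetry between it and the real demand. Our local search extends the Steiner tree algorithm of Traub and Zenklusen [15], whose witnesses and potential go back to [2, 6]. The benchmark uses Mehlhorn's construction of a terminal spanning tree [14] and moats as in [7]. A count of moats related to our Lemma 5.1 appears in [13, Lemma 5.6]. The decomposition is in the spirit of Borchers and Du [1], with shortcuts reminiscent of [12]. Rare expensive scenarios are treated separately, as in [3]. The new ingredients are the deposits that couple the two stages and the joint accounting of both stages.

## 2 Preliminaries

**2.1 Formal Problem Statement.** We are given a connected graph $G=(V,E)$ on $n$ vertices, a root $r$, and edge costs $c_e>0$ (free edges can be contracted). Let $d$ be the shortest-path metric. A *scenario* is a set $S\subseteq V$ of active clients, and its *weight* is $w_S=\lambda\Pr[S]$. In an explicit list of scenarios we allow arbitrary nonnegative weights.

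A *strategy* consists of an edge set $A$ and, for every $S$, an edge set $B_S$ such that $A\cup B_S$ connects $S\cup\{r\}$. Its cost is
$$c(A)+\sum_S w_S\,c(B_S).$$
We fix an optimal strategy $(A^*,B_S^*)$, of cost $\mathsf{OPT}$. In [11] the second stage is assumed to be solved exactly. That formulation has the same optimum, so our guarantee applies to it too.

Throughout, $\eta\le1/2$ is a small constant with $1/\eta$ an integer. The notation $O(\eta)$ hides an absolute constant, and *bounded* means bounded by a function of $\eta$ alone.

**2.2 The Threshold Property.** For every $S$, fix a minimal tree $T_S\subseteq A^*\cup B_S^*$ containing $S\cup\{r\}$. Its leaves lie in $S\cup\{r\}$. Put $w_e=\sum_{S:e\in T_S}w_S$. The optimum either buys $e$ in advance or buys it in every scenario with $e\in T_S$. This gives a form of the Threshold Property of [11]:
$$\sum_e c_e\min\{1,w_e\}\le\mathsf{OPT}.\tag{1}$$

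**2.3 Exchanging Bases.**

LEMMA 2.1. *Let $F$ and $F^*$ be disjoint bases of a matroid, and let $X^1,\dots,X^q$ partition $F^*$, with empty parts allowed. There is a partition $Y^1,\dots,Y^q$ of $F$ such that every $(F\setminus Y^j)\cup X^j$ is a basis.*

*Proof.* Greene and Magnanti [8] show that, under these hypotheses, $F$ has a partition for which every $(F^*\setminus X^j)\cup Y^j$ is a basis. Restrict the matroid to $F\cup F^*$. Both sets are bases of the dual of this restriction. Apply their theorem to the dual and take complements. ∎

## 3 The Limits of Sampling Alone

Boosted sampling at rate $t>0$ draws $s=\lfloor t\lambda\rfloor$ scenarios, buys a Steiner tree on their clients and $r$, and completes it once the real scenario is known. Suppose that both steps are performed optimally. We give two examples, neither of which is needed for Theorem 1.1. In both, $N$ is large compared with $\lambda$, and $\xi>0$ is sufficiently small in terms of $N$.

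**The cheapest tree may use the wrong junction.** Take $N$ clients, one of which is active, uniformly at random. A central vertex is joined to $r$ and to all clients by unit edges, so $\mathsf{OPT}\le1+\lambda$. For each set of at most $s$ clients, add a decoy vertex joined to these clients and to $r$ by edges of cost $1-\xi$.

Every optimal tree on the sample is a star at a decoy. A client not adjacent to this decoy needs two more edges. As $N\to\infty$ the expected cost tends to $s+1+2\lambda$. For large $\lambda$, the resulting lower bound on the ratio approaches $2+t$.

**The sample may be too coarse.** Let the vertices be the multiples of $N^{-N}$ in $[0,1]$, with $r=0$. For $j=1,\dots,N$, let $S_j$ consist of the multiples of $N^{-j}$, and join its consecutive points by edges of cost $(1+j\xi)N^{-j}$. The scenario is a uniformly random $S_j$, and $\mathsf{OPT}\le1+N\xi$.

If $j_0$ is the largest index drawn, the optimal tree on the sample is the path of level $j_0$. With probability tending to $1/(s+1)$, the real index $j$ exceeds $j_0$. Between any two consecutive points of $S_{j_0}$, the new edges must then cover all but one of the gaps of $S_j$. They cost at least $1-1/N$ in total. For large $\lambda$, the resulting lower bound approaches $1+1/t$.

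THEOREM 3.1. *For every fixed $t>0$, boosted sampling at rate $t$ with exact Steiner trees has worst-case ratio at least $\max\{2+t,1+1/t\}\ge(3+\sqrt5)/2>2.618$.*

## 4 Local Search over Both Stages

Fix a set $R\ni r$ of vertices to be connected in advance, and an explicit list of weighted scenarios. Write $\delta(v)=d(v,R)$.

**4.1 States.** A *link* is a copy of a vertex pair $uv$, of cost $d(u,v)$. Buying it means buying a shortest path, and different copies are paid for separately. A *witness* $f$ has two endpoints and a *support* $P_f$, which is a connected graph of links containing both endpoints. The support may be a single vertex. Witnesses may share links. For a family $F$ of witnesses, define
$$\operatorname{cost}(F)=c\Big(\bigcup_{f\in F}P_f\Big),\qquad \phi(F)=\frac12\operatorname{cost}(F)+\frac12\sum_{f\in F}c(P_f).$$

A *state* consists of a family $F_0$ and a family $F_S$ for each listed scenario, with the following properties.

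1. $F_0$ has exactly $2n$ witnesses, with endpoints in $R$. Viewed as edges, they form a connected multigraph on $R$. Loops are allowed.
2. Each witness of $F_S$ is labelled *inner* or *outer*. An inner witness has both endpoints in $S\setminus R$. An outer witness runs from a client $s\in S\setminus R$ to a vertex $a$, its *port*. Unless $a\in R$, it has a *host*, a designated witness of $F_0$ whose support contains $a$.
3. If each outer witness is viewed as the edge $sr$, then $F_S$ is a spanning tree of $(S\setminus R)\cup\{r\}$.

The links of $F_0$ connect $R$ and all ports to $r$. Buying them in advance, and those of $F_S$ in scenario $S$, is therefore feasible. It costs at most
$$C=\operatorname{cost}(F_0)+\sum_S w_S\operatorname{cost}(F_S).$$
An outer witness with port $a$ pays a *deposit* of $\delta(a)/2$. Let $\tau(F)$ be the total deposit of a family. The *potential* of the state is
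$$\Phi=\phi(F_0)+\sum_S w_S\big(\phi(F_S)+\tau(F_S)\big).$$

**4.2 Moves.** Let $k$ be a constant. A *move* replaces a subfamily $Y_0\subseteq F_0$ by a family $X_0$, and replaces $Y_S\subseteq F_S$ by $X_S$ for every $S$. Each new family has at most $k$ witnesses and at most $k$ links, all of them fresh copies. The hosts of $X_S$ must lie in $X_0$.

A surviving witness whose host is removed is *repaired*. It receives a fresh link from its port to a nearest vertex of $R$, which becomes its port. The result of the move must be a state. In particular, each removed family has the same size as its replacement.

There are polynomially many choices of $(X_0,Y_0)$. Once this pair is fixed the scenarios do not interact. Each finds its *best response*, the pair $(X_S,Y_S)$ minimizing its new value of $\phi+\tau$, by enumeration with a fixed rule for ties. So the procedure in Figure 1 runs in polynomial time.

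```
SEARCH(R)
  F_0 := a minimum spanning tree of R, padded with empty loops
  F_S := a minimum spanning tree of S ∪ R with R contracted, for each S
  repeat 6n/η times
      for each choice of (X_0, Y_0)
          compute the best response of every scenario
      apply the move that gives the smallest potential
  return the visited state with the smallest value of C
```

Figure 1: The local search. The initial trees are taken in the metric $d$, and each of their edges is a witness with one link of its own.

DEFINITION 4.1. *A state is* $k$-decomposable *if each of its families can be partitioned into $3n$ link-disjoint parts, possibly empty, with at most $k$ witnesses and $k$ links each, so that the hosts of the $j$th part of every $F_S$ lie in the $j$th part of $F_0$.*

LEMMA 4.1. *Suppose that some $k$-decomposable state has potential $\Phi^*$. From any state there is a move that lowers $\Phi$ by at least $(C-\Phi^*)/(3n)$.*

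*Proof.* In each current family, divide the cost of every link equally among the witnesses using it. Let $\mu(Y)$ be the total share of a subfamily $Y$. Removing $Y$ lowers $\phi$ by at least $\mu(Y)$. To see this, take a link with $m$ users, of which $j\ge1$ are removed. Its coefficient in $\phi$ falls by $j/2\ge j/m$ if $j<m$, and by $(m+1)/2\ge1$ if $j=m$.

Let $X_0^j$ and $X_S^j$ be fresh copies of the parts of the decomposable state. The families allowed by property 3 are bases of a graphic matroid. Those allowed by property 1 are the spanning sets of size $2n$ in a graphic matroid, and these are the bases of another matroid, its elongation. Lemma 2.1 gives partitions $(Y_0^j)$ of $F_0$ and $(Y_S^j)$ of $F_S$ such that, for each $j$, exchanging all the $j$th parts is a move.

Repairing a witness with port $a$ raises $\phi$ by $\delta(a)$ and cancels its deposit $\delta(a)/2$. The net increase equals the deposit. Let $Z_S^j$ be the witnesses of $F_S$ hosted in $Y_0^j$. Move $j$ changes $\Phi$ by at most
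$$\phi(X_0^j)-\mu(Y_0^j)+\sum_S w_S\Big(\phi(X_S^j)+\tau(X_S^j)-\mu(Y_S^j)-\tau(Y_S^j)+\tau(Z_S^j)\Big).$$
Now sum over $j$. A witness with a positive deposit belongs to exactly one $Y_S^j$ and exactly one $Z_S^j$, so the last two terms cancel. What remains is $\Phi^*-C$. ∎

THEOREM 4.1. *If some $k$-decomposable state has potential $\Phi^*$, then* SEARCH *returns a state with $C\le(1+\eta)\Phi^*$.*

*Proof.* In any state, $c(P_f)$ is at least the distance between the endpoints of $f$. For an outer witness from $s$, the cost $c(P_f)$ plus twice the deposit is at least $\delta(s)$. The initial potential is the weighted length of the minimum spanning trees, and is therefore at most $2\Phi^*$. If every visited state had $C>(1+\eta)\Phi^*$, the $6n/\eta$ moves would lower the potential by more than $2\Phi^*$ and make it negative. ∎

## 5 The Cost of a Sampled Network

We next define a benchmark from the trees $T_S$. It is used only in the analysis.

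**5.1 Bridges and Moats.** Let $D=\{S_1,\dots,S_N\}$ be a multiset of scenarios, whose members we call *draws*. Put
$$R=R(D)=\{r\}\cup\bigcup_i S_i,\qquad H=H(D)=\{r\}\cup\bigcup_i T_{S_i}.$$
Write $R_{-i}$ and $H_{-i}$ for the same objects without draw $i$. We regard each edge $e$ of the connected graph $H$ as a segment of length $c_e$. Let $\rho(z)$ be the distance *within $H$* from a point $z$ to $R$.

Let $J$ be a shortest-path forest of $H$ with root set $R$. Here and below, ties are broken by a fixed order on $E$. In any rooted forest, a *strand* is a path, possibly trivial, from a vertex to its root. A *bridge* consists of two strands in different trees and an edge joining their starting vertices. Each edge of $H$ between different trees of $J$ defines a bridge. Along it, $\rho$ rises at unit speed from both ends to the midpoint.

View the bridges as edges on $R$, and let $W$ be the spanning tree chosen by Kruskal's algorithm. Let $W_i$ be the tree chosen after contracting $R_{-i}$. Since the order is the same, $W_i\subseteq W$. We write $\ell(\cdot)$ for the sum of the lengths of a family of paths.

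A *moat* at level $\theta>0$ is a component of $\{z\in H:\rho(z)\le\theta\}$. Every moat meets $R$. A moat is *private to $i$* if it avoids $R_{-i}$. This can hold for at most one $i$, and a private moat does not contain $r$.

Two vertices of $R$ lie in the same moat exactly when a chain of bridges, each of length at most $2\theta$, joins them. Indeed, each such bridge lies in a moat. Conversely, an edge lying in a moat either has both ends in one tree of $J$ or defines such a bridge. Hence the number of bridges of $W$ longer than $2\theta$ is the number of moats without $r$. For $W_i$ it is the number of moats private to $i$. Integrating,
$$\frac{\ell(W)}2=\int_0^\infty\#\{\text{moats without }r\}\,d\theta,\qquad \frac{\ell(W_i)}2=\int_0^\infty\#\{\text{moats private to }i\}\,d\theta.\tag{2}$$

**5.2 The Benchmark.** A bridge of $W_i$ is *inner* if both of its ends lie in $S_i\setminus R_{-i}$. Its *stem* is then the whole bridge. Otherwise it is *outer*, and runs from some $s\in S_i\setminus R_{-i}$ to $R_{-i}$. Its *contact* is the first vertex of $H_{-i}$ on it, starting from $s$, and its stem is the part from $s$ to the contact. No edge of an outer stem lies in $H_{-i}$.

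Let $U$ be the union of the bridges of $W$, and let $U_i\subseteq U$ be the union of the stems of $W_i$. Define
$$\Psi_0(D)=c(H)-\frac{c(U)}2+\frac{\ell(W)}2,\qquad \Psi_i(D)=\frac{c(U_i)+\ell(W_i)}2.$$
For a scenario $S$, let $\Psi(S\mid D)=\Psi_i(D+S)$, where $i$ is the added draw. Section 6 shows that $\Psi_0(D)$ nearly pays for a family $F_0$, and that $\Psi(S\mid D)$ nearly pays for $F_S$.

Let $N_e$ be the number of draws $i$ with $e\in T_{S_i}$, and let $H^{(1)}$ be the set of edges with $N_e=1$.

LEMMA 5.1. *For $0<t\le1$ and $\gamma=1+1/t$,*
$$\Psi_0(D)+\frac1t\sum_{i=1}^N\Psi_i(D)\le\gamma\Big(c(H)+\frac12c(H^{(1)})\Big).$$

*Proof.* For a point $z$ interior to an edge $e$, let $m(z)$ be the number of draws $i$ with $z\in U_i$. Put
$$b(z)=1-\tfrac12\mathbf 1[z\in U]+\frac{m(z)}{2t}.$$
For a moat $M$, let $g(M)$ be $0$ if $r\in M$, $\gamma$ if $M$ is private, and $1$ otherwise. By (2), the left side of the lemma equals
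$$\int_H b(z)\,dz+\int_0^\infty\sum_M g(M)\,d\theta.$$

We first bound $b$. All bridges through $z$ have a common end: if $e\in J$ it is the root of the tree containing $e$, and otherwise there is at most one such bridge. The ends of an inner bridge of $W_i$ belong to no other draw. So $z$ lies on inner stems of at most one draw. It can lie on an outer stem of $W_i$ only if $i$ is the sole draw using $e$. Thus $m(z)\le2$ always, and $m(z)\le1$ if $N_e\ge2$. Since $\gamma\ge2$ and $m$ vanishes outside $U$,
$$b(z)\le\gamma/2\ \text{ if }m(z)\le1,\qquad b(z)\le\gamma\ \text{ always}.$$

Ignore the finitely many levels that equal the value of $\rho$ at a vertex or its maximum on an edge. At any other level $\theta$, the points with $\rho(z)=\theta$ are interior to edges and are exactly the boundary points of the moats. A moat without $r$ has a boundary point, because $H$ is connected. Divide $g(M)$ equally among the boundary points of $M$, and define the *charge* of $z$ as $b(z)$ plus its share. Since $\rho$ has slope $\pm1$, the left side of the lemma is the integral of the charge over $H$.

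It suffices to show that the charge is at most $\gamma$ when $N_e\ge2$ and at most $3\gamma/2$ when $N_e=1$. Let $z$ be a boundary point of $M$. If $M$ is not private, or has at least two boundary points, the share of $z$ is at most $\gamma/2$. Both bounds follow.

Suppose instead that $M$ is private to $i$ and that $z$ is its only boundary point. If $z\in T_{S_j}$, one component of $T_{S_j}\setminus\{z\}$ lies inside $M$. That component contains a leaf of $T_{S_j}$, which belongs to $S_j\cup\{r\}$. Hence $j=i$, and so $N_e=1$. Moreover, any bridge through $z$ has an end in $M$, so it cannot be inner for another draw. Thus $m(z)\le1$, and the charge is at most $\gamma/2+\gamma$. ∎

**5.3 A Random Sample.** Put $\kappa=1+1/(2e^3)$ and $t=2\kappa/3<1$. Let $D$ contain a Poisson number of copies of each scenario $S$, with mean $tw_S$, independently for different scenarios.

THEOREM 5.1. $\mathrm E\big[\Psi_0(D)+\sum_S w_S\Psi(S\mid D)\big]\le\alpha\,\mathsf{OPT}$.

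*Proof.* A Poisson variable $Q$ with mean $x$ satisfies $x\,\mathrm E[f(Q+1)]=\mathrm E[Qf(Q)]$. Applying this to each scenario gives
$$\sum_S tw_S\,\mathrm E[\Psi(S\mid D)]=\mathrm E\Big[\sum_{i=1}^N\Psi_i(D)\Big].$$
Also, $N_e$ is Poisson with mean $x_e=tw_e$. By Lemma 5.1 the expectation in the theorem is at most $\gamma\sum_e c_e h(x_e)$, where
$$h(x)=1-e^{-x}+\tfrac12xe^{-x}.$$
We have $h(x)\le3x/2$, and the maximum of $h$ is $h(3)=\kappa$. Therefore $h(x_e)\le\kappa\min\{1,w_e\}$. Now use (1) and $\gamma\kappa=\kappa+3/2=\alpha$. ∎

## 6 Breaking the Benchmark into Small Pieces

Fix $D$, and let $R$, $H$, $J$, $W$ and $U$ be as above. Recall that $\delta(v)=d(v,R)$ is measured in $G$.

**6.1 Grouping Paths.** Call a family of strands and bridges of a rooted forest *acyclic* if its bridges, viewed as edges between roots, form a forest. The union of such a family is itself a forest.

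LEMMA 6.1. *For every integer $b\ge2$, an acyclic family $\mathcal P$ can be partitioned into groups $\mathcal G$ of at most $b^{b+1}$ paths so that*
$$\sum_{\mathcal G}c\Big(\bigcup\mathcal G\Big)\le c\Big(\bigcup\mathcal P\Big)+\frac2b\,\ell(\mathcal P).$$

*Proof.* In each tree, list all the strands, including those inside bridges, in depth-first order of their starting vertices. The strands through any edge are consecutive. Cut the lists into blocks after every $b$th position, with a uniformly random offset. An edge used by $j\ge1$ strands appears in $1+(j-1)/b$ blocks in expectation. So for some offset, giving each block its own copy of its edges adds at most $\ell(\mathcal P)/b$.

The bridges form a forest of maximum degree at most $b$ on the blocks. Root each of its trees and classify the bridges by depth modulo $b$. Remove the class of least total length and make each of its bridges a group by itself. This adds at most $\ell(\mathcal P)/b$. Each remaining component has at most $b^b$ blocks, and its remaining paths form one group. ∎

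A union of $g$ paths in a forest splits, at path ends and branch vertices, into at most $4g$ segments. When we turn a group into witnesses, we replace each segment by a fresh link of no greater cost. A bounded group thus needs a bounded number of links, and we may bound $\phi$ using the original edge costs.

**6.2 The First Stage.** A contact may be any vertex of $H$, whereas a small group can offer only a few ports. We therefore select a sparse set of *hubs* to serve as ports.

LEMMA 6.2. *There is a random family $F_0$ satisfying property 1, with a set of hubs, each in the support of a designated host, such that:*

*(i) $F_0$ is partitioned into link-disjoint groups, each with a bounded number of witnesses, links and hosted hubs;*

*(ii) $\mathrm E[\phi(F_0)]\le(1+O(\eta))\Psi_0(D)$;*

*(iii) each vertex $a$ of $H$ outside $R$ is* served *with probability at least $1-\eta$, meaning that some hub $p$ has $d(a,p)\le\eta\,\delta(a)$ and $\delta(p)\le\delta(a)$.*

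*Proof.* We add shortcuts to $R$, choose the hubs, and then form groups.

*Shortcuts.* For each vertex $z$ of $H$ outside $R$, let $e_z$ be its parent edge in $J$. Select $z$ independently with probability $\min\{1,\eta\,c(e_z)/\delta(z)\}$, and process the selected vertices in any order.

To process $z$, create a new root $z^*$, a copy of a vertex of $R$ nearest to $z$. Replace $e_z$ in the forest by an edge $zz^*$ of cost $\delta(z)$. Every bridge of our family, initially $W$, that used $e_z$ is redirected to end at $z^*$. If there was such a bridge, add one new bridge from $z^*$ through $z$ and $e_z$ to the previous root of $z$.

This operation either creates an isolated root or splits a root into two joined by a bridge. So the family stays acyclic, connects the original roots, and covers $U$. Suppose $j\ge1$ bridges are redirected, and the previous strand of $z$ has length $L$. Then $L\ge\delta(z)$, and the total length changes by
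$$(j+1)\delta(z)-(j-1)L\le2\delta(z).$$
Let $W^+$ be the final family and $Z$ the total cost of the new edges. Then
$$\mathrm E[Z]\le\eta\,c(H),\qquad \ell(W^+)\le\ell(W)+2Z.$$

Put $K=1+2\eta^{-1/\eta}$. Call a vertex $a$ of $H$ outside $R$ *good* if its final strand has length at most $K\delta(a)$. Let $L=\eta^{-1/\eta}\delta(a)$. A vertex $z$ at distance $y$ along the original strand of $a$ has $\delta(z)\le\delta(a)+y$. Thus $a$ is good if this strand reaches a root or a selected vertex within distance $L$. The probability that it does not is at most
$$\exp\Big(-\eta\int_0^L\frac{dy}{\delta(a)+y}\Big)=\Big(1+\frac L{\delta(a)}\Big)^{-\eta}\le\eta.$$

*Hubs.* For a good vertex $a$, let $I(a)$ be the initial portion of its final strand of length $\eta\,\delta(a)/2$. Scan the good vertices in nondecreasing order of $\delta$. Make $a$ a hub if $I(a)$ is disjoint from $I(p)$ for all earlier hubs $p$. Every good vertex is then served, which proves (iii). The portions $I(p)$ are disjoint, so the strands of the hubs have total length at most $(2K/\eta)(c(H)+Z)$.

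*Groups.* Apply Lemma 6.1 with $b=\lceil K/\eta^2\rceil$ to $W^+$ together with the strands of the hubs. Since $\Psi_0\ge(c(H)+\ell(W))/2$, the additive term in that lemma is $O(\eta)(\Psi_0+Z)$.

Within a group $\mathcal G$, make each bridge a witness. Then take its hub strands one at a time. Follow the strand from the hub until it first meets the support of a witness of the group. Add the traversed edges to that support, and make that witness the host. If no support is met, the whole strand becomes the support of a new host, a loop at its root.

Let $\mathcal B$ be the set of bridges in $\mathcal G$. Each edge of the group outside $\bigcup\mathcal B$ lies in exactly one support. The group therefore contributes at most
$$c\Big(\bigcup\mathcal G\Big)-\frac12c\Big(\bigcup\mathcal B\Big)+\frac12\ell(\mathcal B)$$
to $\phi$. The bridges of all the groups cover $U$, so
$$\phi(F_0)\le\Psi_0+2Z+O(\eta)(\Psi_0+Z).$$
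This proves (ii).

Finally, identify each new root with the vertex it copies. The witnesses connect $R$. There were at most $n$ roots, so there are fewer than $n$ bridges, and the hubs created at most $n$ loops. Pad the family to size $2n$ with empty loops, each in its own group. ∎

**6.3 The Second Stage.**

THEOREM 6.1. *There is a $k$ depending only on $\eta$ such that, for every $D$ and every list of scenarios with nonnegative weights $w'_S$, some $k$-decomposable state for $R(D)$ has potential at most*
$$(1+O(\eta))\Big(\Psi_0(D)+\sum_S w'_S\Psi(S\mid D)\Big).$$

*Proof.* Take $F_0$ from Lemma 6.2. Fix $S$, and let $i$ be the added draw of $D+S$. Then $R_{-i}=R$ and $H_{-i}=H$. The stems of $W_i$ will become the witnesses of $F_S$, so property 3 will hold.

*Grouping the stems.* Start with the shortest-path forest of $H(D+S)$. In its trees rooted in $R$, make every vertex of $H$ a root by deleting its parent edge. Leave the trees rooted in $S\setminus R$ unchanged. Each stem is a strand or a bridge of the resulting forest. The stems form an acyclic family, because identifying all roots outside $S\setminus R$ turns its bridges into distinct edges of the tree $W_i$.

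Deleting the contracted vertex from $W_i$ leaves subtrees, each incident with exactly one outer bridge. Label that bridge and the inner bridges of its subtree by its contact. Stems with different labels have no root in common, and hence no edge in common. Apply Lemma 6.1 with $b=1/\eta$ separately for each label. We obtain bounded groups, in each of which all outer stems have the same contact. Their total value of $\phi$ is at most
$$\tfrac12c(U_i)+\tfrac12\ell(\text{stems})+\eta\,\ell(W_i).$$

*Choosing the ports.* Consider an outer stem with contact $a$. If $a\in R$, its port is $a$. If $a$ is served, extend the stem by a link of its own to a hub serving $a$, using the same hub for all stems with this contact. The link and the deposit add at most $(\eta+1/2)\delta(a)$. Otherwise, extend it by a link of its own to a nearest vertex of $R$, which adds $\delta(a)$.

The expected addition is at most $(1/2+2\eta)\delta(a)$. The part of the bridge beyond its stem has length at least $\delta(a)$. Since $\ell(W_i)\le2\Psi(S\mid D)$, we get
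$$\mathrm E[\phi(F_S)+\tau(F_S)]\le(1+O(\eta))\Psi(S\mid D).\tag{3}$$

*Limiting the groups at a hub.* While at least $1/\eta$ groups of $F_S$ have an outer witness at the same hub $p$, merge $1/\eta$ of them. Extend all their outer witnesses by one common link from $p$ to a nearest vertex of $R$. The merged group is bounded and needs no host. If it has $j\ge1/\eta$ outer witnesses, $\phi$ rises by $(j+1)\delta(p)/2$ and deposits of $j\delta(p)/2$ disappear. The net increase is at most $\eta$ times those deposits, so (3) remains valid.

Number the groups of $F_0$ by indices at most $2n$. Let the $j$th part of $F_S$ consist of its groups hosted in the $j$th group of $F_0$. This part is bounded, since that group hosts a bounded number of hubs and each hub has fewer than $1/\eta$ groups of $F_S$. There are fewer than $n$ other groups in $F_S$, and we give them distinct indices from $2n+1$ to $3n$. The state is $k$-decomposable for a bounded $k$. By (3) and Lemma 6.2(ii), some outcome of the random choices has the required potential. ∎

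## 7 Steiner Tree Predesign

We now prove Theorem 1.1. Take $k$ from Theorem 6.1, with $\eta$ a sufficiently small multiple of $\epsilon$. By Theorems 4.1 and 6.1, for any $D$ and any listed weights $w'_S$, SEARCH$(R(D))$ returns a state with
$$C\le(1+O(\eta))\Big(\Psi_0(D)+\sum_S w'_S\Psi(S\mid D)\Big).\tag{4}$$
We treat Poisson and Bernoulli variables as exactly samplable. Truncating and rounding them changes the success probability of each trial below by a negligible amount.

**7.1 Bounded-Support Distributions.** Include each listed scenario independently with probability $1-e^{-tw_S}$. Let $R$ consist of $r$ and the included clients, and run SEARCH$(R)$. The set $R$ has the distribution of $R(D)$ in Section 5.3. By (4) and Theorem 5.1,
$$\mathrm E[C]\le(\alpha+O(\eta))\mathsf{OPT}.$$
By Markov's inequality, a trial is within a factor $1+\eta$ of this bound with probability at least $\eta/2$. The best of $O(\eta^{-1}\log(1/\beta))$ trials proves part (a).

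**7.2 Arbitrary Distributions.** We run the search on sampled scenarios and extend its result to unseen ones.

*Replaying the search.* The initial family and the best responses of a scenario do not depend on the weights or on the other scenarios. Record the pairs $(X_0,Y_0)$ that lead to the returned state. Given any $S$, we can replay its responses to this record and obtain a feasible second stage in polynomial time. For fixed $R$ and $\eta$, there are only $\exp(O(n\log n))$ possible records.

Let $\operatorname{mst}(S)$ be the cost of a minimum spanning tree on $S\cup\{r\}$ in the metric $d$. Our rule uses this tree whenever it is cheaper than the replayed solution. Note that
$$\operatorname{mst}(S)\le2\big(c(A^*)+c(B_S^*)\big).\tag{5}$$

*Expensive scenarios.* Draw $L_0=O((\lambda/\eta)\log(1/\beta))$ scenarios, and let $\Lambda$ be the $\lceil\eta L_0/(2\lambda)\rceil$th largest value of $\operatorname{mst}$ among them. By Chernoff bounds, with probability at least $1-\beta/3$,
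$$\sum_{\operatorname{mst}(S)>\Lambda}w_S\le\eta\qquad\text{and}\qquad\sum_{\operatorname{mst}(S)\ge\Lambda}w_S\ge\eta/4.$$
Assume that both hold. The second inequality and (5) give $\mathsf{OPT}\ge\eta\Lambda/8$.

Call $S$ *expensive* if $\operatorname{mst}(S)>\Lambda$, and let $O_x$ be the weighted second-stage cost of the optimum on these scenarios. We serve them by their spanning trees. By (5), this costs at most $2O_x+2\eta\,\mathsf{OPT}$. From now on, replace every expensive draw by the empty scenario. The modified instance has optimum $\mathsf{OPT}'\le\mathsf{OPT}-O_x$.

*The remaining scenarios.* In one trial, form $D$ from a Poisson number of draws with mean $t\lambda$. This gives the distribution of Section 5.3 for the modified instance. Independently draw $L$ further scenarios, give each weight $\lambda/L$, and run SEARCH$(R(D))$ on them. These weights are unbiased and independent of $D$. So (4) and Theorem 5.1, applied to the modified instance, give
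$$\mathrm E[C]\le(\alpha+O(\eta))\mathsf{OPT}'.$$
Perform $O(\eta^{-1}\log(1/\beta))$ trials and keep the one with the smallest $C$. With probability at least $1-\beta/3$, it has $C\le(\alpha+O(\eta))\mathsf{OPT}'$.

For every record, our rule spends at most $\Lambda$ on each remaining scenario, before inflation. Apply Hoeffding's inequality and a union bound over records and trials. For some $L$ polynomial in $n$, $\lambda$ and $\log(1/\beta)$, with probability at least $1-\beta/3$, the true weighted cost of every rule is within
$$\eta^2\Lambda\le8\eta\,\mathsf{OPT}$$
of its sampled cost. The strategy we return then costs at most
$$\alpha(\mathsf{OPT}-O_x)+2O_x+O(\eta)\mathsf{OPT}\le(\alpha+O(\eta))\mathsf{OPT}.$$
This proves part (b).

**7.3 Independent Clients.** Suppose that each $v$ is active independently with probability $p_v$. If $\lambda\le n^2/\eta^2$, use part (b). Otherwise, apply part (a) to the singleton scenarios $\{v\}$ with weights $\lambda p_v$. Serve a real scenario by the union of the purchases for its clients. The expected cost is at most that of the singleton strategy. It remains to show that the singleton instance has optimum at most $(1+O(\eta))\mathsf{OPT}$.

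Call $v$ *frequent* if $\lambda p_v\ge n/\eta$. By averaging, a frequent client belongs to some scenario $S$ with $c(B_S^*)\le\eta\,\mathsf{OPT}/n$. Add one such set $B_S^*$ to $A^*$ for each frequent client. This connects all frequent clients in advance at an extra cost of at most $\eta\,\mathsf{OPT}$.

The probabilities of the other clients sum to at most $n^2/(\eta\lambda)\le\eta$. Each such $v$ is thus the only active infrequent client with probability at least $(1-\eta)p_v$, and these events are disjoint. Serve $\{v\}$ by the cheapest set $B_S^*$ arising in its event. The total weighted cost is at most $(1-\eta)^{-1}\sum_S w_S\,c(B_S^*)$. This proves part (c) and completes the proof of Theorem 1.1. ∎

## 8 Conclusions and Open Problems

Choosing the early network together with the late purchases gives a better ratio than boosted sampling can reach, even with exact Steiner trees. Our bound balances $\kappa(1+1/t)$ on the optimum's early purchases against $\frac32(1+t)$ on its late ones. Removing the factor $\kappa$ would give $5/2$, and we do not know whether this is possible. A more substantial question is whether ratio 2 can be attained.

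The root is essential to our use of deposits, since it lets every outer witness be repaired by a path to $R$. It would be interesting to find a substitute in the unrooted problem. Finally, the moves we enumerate have constant but enormous size, and a practical algorithm with a comparable guarantee remains to be found.
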